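# Randomized Fibonacci Search with Multiple Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With k simultaneous probes per round, the best deterministic search for the minimum of a unimodal function shrinks the interval of uncertainty by a factor of about 2/k per round. We show that for every k ≥ 2 a randomized search has a strictly smaller shrinking factor, and that the leading term drops from 2/k to at most 1.85/k.

The search only compares function values, and its interval always contains the minimizer. The shrinking factor is a long-run rate. It holds with high probability for each unimodal function, in particular each continuous convex function, that is fixed before the random choices are made.

**Keywords:** *Fibonacci search, block search, convex function, randomized algorithm*

## 1 Introduction

We call a function f on [0,1] *unimodal* if, for some x\*, it is strictly decreasing on [0,x\*] and nondecreasing on [x\*,1]. Every continuous convex function is unimodal. The task is to enclose x\* in a short interval by evaluating f in rounds of at most k *probes*. For k = 1 the deterministic optimum is Kiefer's Fibonacci search [6].

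Lin and Tsai [8] obtain the shrinking factor ρ_k = 1/(k/2+1) for even k. For k = 2m−1 they obtain ρ_k = 1/(m + 1/(1+α)), with an explicit α ≥ 0.618. The strongest earlier result we know is the block search of Avriel and Wilde [1, 2] and of Karp and Miranker [4]. Put

$$\lambda_{2m}=m+1,\qquad \lambda_{2m-1}=\frac{m+\sqrt{m^2+4m}}{2}.$$

They show that, for fixed k, the least length that a deterministic t-round search can guarantee on unimodal functions is of order $\lambda_k^{-t}$. We have 1/λ_k = ρ_k for even k and 1/λ_k < ρ_k for odd k ≥ 3. For example, 1/λ₃ ≈ 0.366 and ρ₃ ≈ 0.382.

Sequential searches can be faster on favorable functions, by using convexity [9, 11] or local symmetry [10]. We keep the full class of functions and use randomness.

A *t-round procedure* is a randomized search of at most t rounds that returns an interval I ⊂ [0,1]. We require x\* ∈ I for every unimodal f and every outcome of the random choices. We also require |I| to be at least a positive constant, which may depend on the procedure. The *randomized shrinking factor* is

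$$r_k=\inf_{t,\ \text{procedures}}\ \sup_f\ \exp\Big(\frac1t\,\mathbb E\ln|I|\Big).$$

We prove that **r_k < 1/λ_k for every k ≥ 2**, and that **r_k ≤ 3.7/(2k−1)**. Three observations prepare the proofs. The first shows that r_k describes individual runs.

**Observation 1** *For every ρ > r_k there are a search and constants c, n₀ > 0 with the following property. For every unimodal f and n ≥ n₀, the interval after n rounds contains x\*, and its length exceeds ρⁿ with probability at most $e^{-cn}$.*

*Proof.* Take a t-round procedure with factor ρ′ < ρ and apply it repeatedly to its own output. The logarithms of the successive length ratios are bounded, and their conditional means are at most t ln ρ′. Apply the Azuma–Hoeffding inequality. □

Write x ≺ y, read "x is better than y", if f(x) < f(y), or if f(x) = f(y) and x < y. Points outside [0,1] are declared worse than all points inside, and are ordered by their distance from [0,1], with ties going to the left. Then ≺ is a total order on ℝ, and

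$$x\prec y\quad\text{whenever}\quad x^*\le x<y\ \text{ or }\ y<x\le x^*. \tag{1}$$

The next observation is a discrete form of block search [1]. It lets several rounds imitate one large round.

**Observation 2** *Let k = 2m and M = (m+1)^T, where T ≥ 1. Given points $y_1<\dots<y_{2M-2}$, we can in T rounds find the best one and probe it and its neighbors in the list.*

*Proof.* Add dummy entries $y_0,y_{2M-1},y_{2M}$. They count as probed and are worse than all real entries, and $y_{2M-1}$ is the best of the three. With j rounds left, we maintain probed indices a < p < b such that b−a = 2(m+1)^j and $y_p\prec y_a,y_b$. Initially these are 0, 2M−1, 2M.

Let L = 2(m+1)^{j−1}. Choose 0 < d < L so that p ≡ a or p ≡ a+d (mod L). Exactly 2m+1 indices strictly between a and b are congruent to a or a+d, and p is among them. Probe the other 2m. The best of the 2m+1 beats its two neighbors among these indices and a, b, and those neighbors are L apart. This restores the invariant. When j = 0 the three indices are consecutive, so $y_p$ is the best entry. □

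A deterministic search must treat all parts of the surviving interval alike. When the probes are arranged at random, their order predicts which part contains x\*, whatever the shape of f. We formulate this on the integers.

Let ≺ be a total order on ℤ such that, for some c,

$$c\prec c-1\prec c-2\prec\cdots\qquad\text{and}\qquad c+1\prec c+2\prec\cdots. \tag{2}$$

Call the unit intervals between integers *cells*, and call [c,c+1] the *target*. A *pattern* is a union of one or two residue classes modulo 4. Draw one of the ten patterns as follows:

- each of the four single classes has probability 0.1;
- each of the four pairs of adjacent classes has probability 0.1275;
- each of the two pairs of opposite classes has probability 0.045.

A pattern determines a *window* and a *winner*. For two classes, the winner is the best point of the pattern, and the window runs between its two neighbors in the pattern. For one class, the window runs between the two consecutive pattern points enclosing the target, and the winner is its better end. In either case the window has four cells and contains the target.

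Number these cells 1, 2, 3, 4 from the worse end of the window. Let g be the distance from that end to the winner. Give cell i the *stake* s_g(i)/100, according to the following table. Each row sums to 100.

| g | s_g(1) | s_g(2) | s_g(3) | s_g(4) |
|---|---|---|---|---|
| 1 | 47 | 19 | 15 | 19 |
| 2 | 24 | 42 | 17 | 17 |
| 3 | 16 | 28 | 38 | 18 |
| 4 | 12 | 21 | 29 | 38 |

**Observation 3 (Principle of Prediction)** *For every order satisfying (2), the stake σ on the target satisfies 𝔼 ln σ ≥ −ln 3.7.*

*Proof.* We may take c = 0. The possible windows are [u−4,u] for u = 1,…,4. If u−4 ≺ u and u ≤ 3, then u−3 ≺ u−4 ≺ u ≺ u+1. Hence there is j ∈ {0,…,4} such that the right end u is the worse one exactly when u > j. The reflection x ↦ 1−x preserves the rules and replaces j by 4−j, so assume j ≤ 2.

For a single class with window [u−4,u], we have 100σ = s₄(u) if u > j, and 100σ = s₄(5−u) otherwise.

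For two classes, let u−4 < −a < u < 4−a be the consecutive pattern points with −a ≤ 0 < u. The winner is −a or u. There are three cases.

- If u > j, then −a ≺ u−4 ≺ u. The winner is −a and the worse end is u, so $100\sigma=s_{a+u}(u)$.
- If 4−a ≤ j, then u ≺ 4−a ≺ −a, and likewise $100\sigma=s_{a+u}(a+1)$.
- Otherwise u ≺ u−4 and −a ≺ 4−a. Whichever point wins, g = 4−a−u, and 100σ is s_g(5−u) or s_g(4−a). These two numbers are equal, because the last 4−g entries of row g form a palindrome.

Thus j and the pattern determine 100σ:

| j | one class: u = 1, 2, 3, 4 | adjacent: (a,u) = (0,1), (2,1), (1,2), (0,3) | opposite: (a,u) = (1,1), (0,2) | 𝔼 ln(100σ) |
|---|---|---|---|---|
| 0 | 12, 21, 29, 38 | 47, 16, 28, 38 | 24, 42 | 3.2976… |
| 1 | 38, 21, 29, 38 | 18, 19, 28, 38 | 17, 42 | 3.2969… |
| 2 | 38, 29, 29, 38 | 18, 38, 15, 38 | 17, 17 | 3.2973… |

All three expectations exceed ln(100/3.7) = 3.2968…. □

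Equal stakes would give 4 in place of 3.7. This difference produces the gain in the leading constant.

## 2 Main Results

We start with even k. The search reinvests its stakes, as in Kelly's logarithmic betting [5], and probes at quantiles of the resulting density, as in Horstein's feedback scheme [3].

**Theorem 1 (Even randomized search)** *For every even k ≥ 2 and every integer T ≥ 1,*

$$r_k\le\left(\frac{3.7}{4(k/2+1)^T-3}\right)^{1/T}.$$

*In particular, r_k ≤ 3.7/(2k+1) and r_k < 1/(k/2+1).*

*Proof.* Put M = (k/2+1)^T and N = 4M−3. The procedure has n stages of T rounds each, followed by a short finish. It uses a small δ > 0 specified below. Its state is an interval J with a positive, piecewise constant probability density q. Initially J = [0,1] and q = 1.

*A stage.* Let z₀ < … < z_N be the *marks* that divide J into N cells of q-mass 1/N. Order the integers 1,…,N−1 as ≺ orders their marks. Declare all other integers worse, and order them by distance from N/2, with ties going to the left.

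Draw a fresh pattern. Each residue class has M−1 members in {1,…,N−1}. For a two-class pattern, list the corresponding marks. For a one-class pattern, list z_i and z_i+δ for each corresponding mark. In both cases the list has 2M−2 points, and we apply Observation 2 to it. We check below that this reveals the window, its worse end and the winner.

The new J is the union of those cells of the window that lie in the old J. Rescale q within each of these cells so that their masses are proportional to their stakes and sum to one.

*The target.* From any state there are finitely many choices of a window, a worse end and a value of g. Hence all marks that can occur in n stages lie in a finite set Z that does not depend on f or δ. Choose δ smaller than every gap of Z.

Call z ∈ Z∩(0,1) *left* if z+δ ≺ z, and *right* otherwise. Call 0 left and 1 right. By (1), a left point satisfies z ≤ x\*, and a right point satisfies x\* < z+δ. It follows that all left points precede all right points. Let G = (z⁻,z⁺) be the gap of Z between the two groups. Then G does not depend on the random choices, and x\* ∈ [z⁻, z⁺+δ].

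Left points get better as they increase. If z < z′ are right points, then z ≺ z+δ ≺ z′. So whenever G ⊂ J, the order on ℤ satisfies (2), with the cell containing G as target. The window contains the target, so G ⊂ J holds throughout. Also q is constant on G, with a value that we denote q(G).

*Finding the window.* For two classes, Observation 2 gives the winner. Each of its neighbors in the pattern has been probed or lies outside {1,…,N−1}, so we can compare them.

For one class, suppose first that the best entry is z_i. Then z_i is right, and $z_{i-4}$ is left or i−4 ≤ 0. The window is [i−4,i], with better end i. Suppose next that the best entry is z_i+δ. Then z_i is left, and $z_{i+4}$ is right or i+4 ≥ N. The window is [i,i+4]. Each end is a neighbor of the best entry in the list or lies outside {1,…,N−1}, so again we can compare them.

*The finish.* If the target receives stake σ, a stage multiplies q(G) by at least Nσ. Applying Observation 3 conditionally on the earlier stages, we obtain after n stages

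$$\mathbb E\ln q(G)\ge n\ln(N/3.7).$$

At that time q has at most 3n+1 intervals of constancy, with endpoints in Z. Two probes decide whether a point of Z is left or right. Binary search therefore finds the interval of constancy [y,y′] containing G in ⌈log₂(3n+1)⌉ rounds.

Return I = [y,y′+δ]∩[0,1]. It contains x\*, and δ ≤ |I| ≤ 2(y′−y) ≤ 2/q(G). Thus nT + O(log n) rounds give

$$\mathbb E\ln|I|\le\ln2-n\ln(N/3.7).$$

Letting n → ∞ proves the bound. The two special cases follow by taking T = 1, and by taking T with M > 10, so that N > 3.7M. □

For odd k, leaving one probe unused gives r_k ≤ 3.7/(2k−1). This beats 1/λ_k only for large k. To cover every odd k ≥ 3 we perturb the golden block search of [2].

The idea is that x\* can lie very near an end of the current interval only if f rises much faster on one side of x\* than on the other. If f does not behave in this way, we gain by trimming the ends. If it does, a comparison almost tells us on which side of x\* a probe lies, and we gain by (k+1)-section.

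**Theorem 2 (Odd randomized search)** *For every odd k = 2m−1 ≥ 3,*

$$r_k<\frac1{\lambda_k}=\frac{2}{m+\sqrt{m^2+4m}}.$$

*Proof.* Write λ = λ_k and β = m/λ². Since λ² = m(λ+1), we have 1−β = m/λ, β < 1/2 and 2 < λ < m+1 ≤ k.

Draw U uniformly from [0,1] and translate the order ≺ by U. A probe at x now evaluates f at x−U, and the minimizer becomes X = x\*+U ∈ [0,2].

*Brackets.* A *bracket* of length L is a triple a < p < b with b−a = L such that p has been probed, p ≺ a, p ≺ b, and p divides [a,b] into parts of lengths βL and (1−β)L in either order. It contains X. We use two operations.

A *golden round* divides the longer part into 2m gaps, using k probes. Starting from p, their lengths alternate between βL/λ and (1−β)L/λ. The shorter part has length βL = (1−β)L/λ, so the gaps alternate across all of [a,b]. The best of the 2m interior points and its two neighbors form a bracket of length L/λ.

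A *repair* turns any interval of length ℓ containing X into a bracket of length ℓ, in one round. Probe its two ends and the point at distance βℓ from its left end, and extend this set with period ℓ. By (1), the best of the three probes is the best point of the periodic set. Take it with its two neighbors.

An operation that takes i rounds and changes the length from L to L′ has *score* ln(L/L′) − i ln λ. Scores add. A golden round scores 0 and a repair scores −ln λ.

*Constants.* Choose an integer τ with $\lambda^{-\tau}\le\beta/2$ and $(k+1)^\tau\ge3e\lambda^{\tau+1}$. Put

$$D=(\tau+3)\ln\lambda,\qquad A=4\ln(2\lambda),\qquad C=\frac1{\beta(1-2/\lambda)}.$$

Then choose integers B and S, in this order, such that with $\varepsilon=\lambda^{-S}$,

$$\frac{B/2-D}{4D}\ge\frac12+AC,\qquad 2\varepsilon\le\lambda^{-\tau}(k+1)^{-\tau B}. \tag{3}$$

In particular ε ≤ β/4. Call a length L *lopsided* if

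$$X-\beta L/2\ \prec\ X+2\varepsilon L \tag{4}$$

or if the mirror relation X+βL/2 ≺ X−2εL holds. This property depends on f and L, but not on U. We now define two ways of treating a bracket (a,p,b) of length L.

*Trimming.* Contract the triple about p by the factor 1−ε, obtaining (ã,p,b̃). Perform S golden rounds on it, which is possible because they compare only interior points. The resulting triple (a′,p′,b′) has length (1−ε)εL. By induction, p′ ≺ a′ unless a′ = ã, and p′ ≺ b′ unless b′ = b̃.

If neither exception occurs, we have a bracket, and the score is −ln(1−ε) ≥ ε. Otherwise we say that trimming *fails*. Suppose b′ = b̃, the other case being symmetric. Then a′ ≠ ã, so X ∈ [a′,b] ⊂ [b−2εL,b]. We repair the last interval, for a total score of −ln(2λ). Moreover p ≤ b−βL ≤ X−βL/2, and so

$$X-\beta L/2\preceq p\prec b\preceq X+2\varepsilon L.$$

Thus trimming can fail only if L is lopsided and X lies within 2εL of an end of the bracket.

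*Sprinting.* A fair coin selects the following operation or its mirror image. Perform τ golden rounds, and spend one round probing the left end of the result. We now hold an interval [a,b] containing X, of length $\lambda^{-\tau}L\le\beta L/2$, with a probed. Make up to B *attempts*, each as follows.

1. Put h = (b−a)/(k+1)^τ. The points x ≥ a with x ⪯ a form an interval. So τ rounds of (k+1)-section find the largest c ∈ {a, a+h, …, b−h} with c ⪯ a. By (1), X ≤ c+h.
2. Probe c−h and c−2h. If c−h ≺ c−2h, the attempt succeeds, and we replace [a,b] by [c−2h,c+h], which contains X. Otherwise we keep [a,b] and make no more attempts.

Finish with a repair. By the choice of τ, each successful attempt scores at least 1. Apart from these attempts and the golden rounds, we use at most τ+3 rounds. Hence a sprint always scores at least −D.

Suppose (4) holds. In each attempt a ∈ [X−βL/2, X], and h ≥ 2εL by (3). Therefore c ⪯ a ≺ X+2εL, which gives c < X+2εL and c−h < X. So every attempt succeeds, and the score is at least B−D. Allowing for the coin, a sprint at a lopsided length has expected score at least B/2−D.

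*The procedure.* A *move* is a sprint with probability γ = ε/(4D) ≤ 1/4, and a trimming otherwise. Pad each move with golden rounds so that it takes a fixed number V of rounds. An *epoch* consists of T golden rounds followed by a move, where T is chosen below. The procedure repairs [0,2] and then runs n epochs.

*The distribution of X.* To bound the probability of failure we need X to remain spread out over the bracket. We use the principle that expansion outweighs cutting, familiar from the theory of expanding maps [7].

For g > 0 put l(g) = sup{s ∈ [0,g] : X−s ≺ X−s+g}. This number does not depend on U. By (1), x ≺ x+g if X < x+l(g), and x+g ≺ x if X > x+l(g). Also by (1), both l(g) and g−l(g) are nondecreasing in g.

Let the *history* consist of the coins of the moves made so far and the outcomes of the rounds. It does not include U. The outcome of a golden round or a repair is just the identity of the best point. Each comparison confines X to a half-line. Hence, given the history, X is uniform on an interval J. Put R = L/|J|, where L is the current bracket length.

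Suppose an operation, with its coins fixed, splits J into pieces J_i of positive length, with new bracket lengths L_i. The conditional mean of the new ratio R′ is then

$$\sum_i\frac{|J_i|}{|J|}\cdot\frac{L_i}{|J_i|}=\frac1{|J|}\sum_iL_i. \tag{5}$$

Consider a golden round, whose shortest gap is s = βL/λ. An interior point other than the first and last, with gaps g to its left and g′ to its right, is best for X in an interval of length

$$g-l(g)+l(g')\ \ge\ s-l(s)+l(s)=s.$$

So J splits into at most 2+|J|/s pieces, and (5) is at most (2/λ)R + 1/β. Let R₀ be the ratio at the start of an epoch, R₁ the ratio just before its move, and θ = (2/λ)^T. Iterating gives

$$\mathbb E[R_1\mid\text{history at the start of the epoch}]\le\theta R_0+C. \tag{6}$$

With its coins fixed, a move has at most Q = (k+1)^V outcomes, and it never increases L. By (5), it multiplies the mean of R by at most Q.

Choose T so large that 2AQCθ ≤ 1/4. This also gives Qθ ≤ 1/2. After the initial repair, (5) gives 𝔼R₀ ≤ 6 ≤ 2QC. Since Q(2QCθ+C) ≤ 2QC, induction shows that

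$$\mathbb E R_0\le2QC\quad\text{in every epoch}. \tag{7}$$

*The score of an epoch.* Condition on the history just before the move, and let L be the length at that time. If L is not lopsided, trimming cannot fail, and the expected score is at least

$$(1-\gamma)\varepsilon-\gamma D\ge\varepsilon/2.$$

If L is lopsided, trimming fails with probability at most 4εL/|J| = 4εR₁. By (3), the expected score is then at least

$$\gamma(B/2-D)-A\varepsilon R_1\ \ge\ \varepsilon/2-A\varepsilon(R_1-C).$$

The length L, and hence which case applies, is already determined at the start of the epoch. By (6), in both cases the expected score given the history at the start is at least ε/2 − AεθR₀. By (7) and the choice of T, each epoch has expected score at least ε/4.

Translate the final bracket back by U. Slide it into [0,1] if necessary, or replace it by [0,1] if it is longer. The resulting interval I contains x\*, and its length takes finitely many positive values. We have used 1+n(T+V) rounds, and

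$$\mathbb E\ln|I|\le\ln2-n(T+V)\ln\lambda-n\varepsilon/4.$$

All constants depend only on k. Letting n → ∞ gives

$$r_k\le\lambda^{-1}\exp\Big(-\frac{\varepsilon}{4(T+V)}\Big)<\lambda^{-1}.\qquad\square$$

## 3 Conclusion and remarks

Theorems 1 and 2 give λ_k r_k < 1 for each k ≥ 2, and the bound r_k ≤ 3.7/(2k−1) gives lim sup λ_k r_k ≤ 0.925. Hence there is an absolute constant κ < 1 such that

$$r_k\le\kappa/\lambda_k\le\kappa\rho_k\qquad\text{for all }k\ge2.$$

Figure 1 shows some values for even k. For small odd k, the gain supplied by Theorem 2 is positive but extremely small.

| k | 2 | 4 | 6 | 8 | 50 | 100 |
|---|---|---|---|---|---|---|
| ρ_k = 1/λ_k | 0.5 | 0.3333 | 0.25 | 0.2 | 0.03846 | 0.01961 |
| upper bound on r_k | 0.4946 | 0.3277 | 0.2446 | 0.1953 | 0.03664 | 0.01841 |
| T in Theorem 1 | 6 | 4 | 3 | 3 | 1 | 1 |

Figure 1: Deterministic and randomized shrinking factors.

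The order 1/k cannot be improved. The usual counting argument gives r_k ≥ 1/(k+1), even if only convex functions are considered. Fix a t-round procedure and a small η > 0, and let ξ be uniform on [0,1]. Let f(x) = −x for x ≤ ξ, let $f(x)=e^{2x/\eta}$ for x ≥ ξ+η, and interpolate linearly in between. This function is convex with minimizer ξ.

Fix the random choices of the procedure. Until a probe lands in (ξ,ξ+η), each round has at most k+1 possible answers, so such a landing has probability O(η). The remaining values of ξ fall into at most (k+1)^t classes, each contained in its output interval. If the classes have measures p_i, then

$$\mathbb E\ln|I|\ \ge\ \sum_i p_i\ln p_i-O(\eta)\ \ge\ -t\ln(k+1)-O(\eta).$$

Average over the random choices and let η → 0.

Thus the limit points of k·r_k lie in [1, 1.85], whereas the deterministic constant is 2. We have not determined the exact randomized constant.
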